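# HOW MANY INDEPENDENT SAMPLES IS POWER SAMPLING WORTH?

Claude

*Autonomous unpublished manuscript*

## Abstract

Power Sampling improves the reasoning of a language model by running a Markov chain that resamples suffixes. In experiments, keeping the least surprising of a few independent samples does about as well. This needs explaining: a chain can build on its earlier successes, so $M$ steps might be worth exponentially many samples. We bound the exchange rate. Over all models, $M$ steps on a complete sequence multiply the probability of any outcome by at most $e^{2\sqrt M}$, and the constant 2 is sharp. Our main theorem gives a far smaller rate on *every* model whose importance weight accumulates randomness steadily along the sequence, whatever its long-range dependencies. There, quasi-polynomially many independent samples contain whatever the chain finds, and the chain stays almost singular to its target for a stretched-exponential time. Under fading memory, polynomially many samples match the chain's surprisal rate. With the usual block schedule, the chain is matched by best-of-$N$ run block by block, again with $N$ polynomial in $M$.

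## 1 Introduction

Karan & Du (2026) showed that a base model $p$ can rival its RL-trained version when decoded with Power Sampling, a Metropolis–Hastings method that targets the annealed distribution $p_\alpha\propto p^\alpha$. Anonymous (2027) obtained similar accuracy by drawing a few independent samples and returning the one of minimum surprisal rate. They suggested that the chain succeeds for some reason other than convergence, and asked what structure a sampler could exploit.

Their theoretical support is a no-free-lunch theorem: on some distribution with a hidden mode, no algorithm that queries sequence probabilities does much better than independent sampling. That theorem concerns a worst-case model, and its algorithms cannot sample continuations of a prefix, as Power Sampling does. It leaves open the question behind the experiments:

*On a given model, how many independent samples does it take to match $M$ steps of MCMC?*

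Our contributions are as follows. We state them here for one block of $T$ tokens, and prove the upper bounds for any number of blocks.

- **All models.** We find the exact worst-case factor by which $M$ steps can amplify a probability. It is $\sum_r\binom Mr/r!=e^{(2+o(1))\sqrt M}$ (Theorems 4.1 and 4.2).
- **Diffusive models.** Suppose that no token moves the expected log importance weight by much, and no long stretch leaves it fixed. Then $\exp(\log^{O(1)}M)$ independent samples contain a correct answer essentially as often as the chain outputs one, for any notion of correctness and any $T$ (Theorem 5.1). The chain remains far from $p_\alpha$ for $\exp(T^{\Omega(1)})$ steps (Corollary 5.1).
- **Fading memory.** For $\log M\lesssim T^{1/5}$, the chain lowers the surprisal rate by only $O(\sqrt{\log M/T})$. This is the scaling law of best-of-$M$, and $M^{O(1)}$ independent samples match it (Theorem 6.1). In contrast, selecting on prefixes lowers the rate by a constant using $2T$ tokens (Proposition 6.1).

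The mechanism is overshoot. A proposal of $u$ fresh tokens that beats the current sequence tends to beat it by nearly $\sqrt u$. Every success therefore raises the bar for later proposals. We show that the bar rises faster than the chain can profit from the prefixes it keeps, so there can be only a few successes.

## 2 Related Work

Suffix resampling was used for language models by Faria et al. (2024). Karan & Du (2026) combined it with the annealed target and a block schedule. Zhou et al. (2026) place cuts using entropy, and prove mixing bounds governed by the number of decision points in a stylized tree. Talwar et al. (2026) observe empirically that the chain stagnates and behaves like a hill climber. Our results prove such stagnation, from the algorithm's own initialization, throughout a class of models.

The closest theoretical comparison is that of Kurennoy et al. (2026). They show that Metropolis–Hastings with independent complete proposals dominates importance resampling, and that both need the same critical budget on long responses. Their chain returns one of its independent proposals, so gains cannot compound. Compounding is the whole difficulty for suffix resampling, and we know of no earlier bound on its exchange rate. Golowich et al. (2026) give guarantees for particle methods, which use scores of prefixes. Best-of-$N$ by likelihood was analyzed by Huang et al. (2024), and blockwise selection appears in Mudgal et al. (2024).

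We borrow several tools: the count of increasing subsequences (Lifschitz & Pittel, 1981), the hole-filling iteration (Widman, 1971), a form of the identity of Jarzynski (1997), and a coupling for chains with summable memory (Bressaud et al., 1999). Our worst-case model adapts the LeadingOnes function from evolutionary computation (see Droste et al., 2002).

## 3 Background and Preliminaries

Complete sequences have $T=KB$ tokens from a finite set $\mathcal X$, arranged in $K$ blocks of length $B$. The base model is $p$. The proposal model $q$ has the same support, and is typically $p$ at low temperature. For a prefix $x$, we write $p(x)$ for the probability of starting with $x$. Only prefixes in the support are considered.

### 3.1 Surprisal and independent sampling

The surprisal rate of a complete sequence is $\mathrm{SR}_p(x)=-\frac1T\log p(x)$. *Min surprisal rate sampling* draws $N$ sequences from $q$ and returns one of least rate. *Blockwise best-of-$N$* draws $N$ candidates for the next block from $q$, keeps the most probable under $p$, and repeats.

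**Definition 3.1.** A distribution $\mu$ is *$(\Lambda,\varepsilon)$-covered* if $\mu(G)\le\Lambda q(G)+\varepsilon$ for every set $G$ of sequences.

**Proposition 3.1.** *If $\mu$ is $(\Lambda,\varepsilon)$-covered with $0<\varepsilon<1$, and $N\ge\Lambda\log(1/\varepsilon)$, then $N$ independent samples from $q$ meet any set $G$ with probability at least $\mu(G)-2\varepsilon$.*

*Proof.* Put $a=(\mu(G)-\varepsilon)_+$. The probability is at least $1-e^{-Nq(G)}\ge1-\varepsilon^a\ge a(1-\varepsilon)$, by concavity in $a$. □

If $G$ is the set of correct solutions, this bounds the accuracy of $\mu$ by pass@$N$. If $G=\{\mathrm{SR}_p\le s\}$, it says that min surprisal rate sampling reaches every level $s$ as often as $\mu$ does, up to $2\varepsilon$.

### 3.2 Suffix resampling via MCMC

Fix $\alpha>1$. The *log weight* of a prefix is $w(x)=\alpha\log p(x)-\log q(x)$, so that $p_\alpha\propto qe^w$.

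> **Algorithm 1: Suffix resampler**
>
> Start with $x$ empty. For $k=1,\dots,K$, with $n=kB$:
>
> 1. **Extension.** Extend $x$ to length $n$ using $q$.
> 2. **Steps.** For each step $i$ assigned to block $k$:
>    - Draw a cut $t\in\{0,\dots,n-1\}$ from $\rho_i(\cdot\mid x)$.
>    - Keep $x_{\le t}$ and draw $u=n-t$ fresh tokens from $q$, giving a proposal $y$.
>    - With $\Delta=w(y)-w(x)$, set $x\leftarrow y$ with probability $\min\{1,\ e^{\Delta}\rho_i(t\mid y)/\rho_i(t\mid x)\}$.
>
> Return $x^{\rm out}=x$.

Throughout, $\mu$ is the law of $x^{\rm out}$, and $M\ge\max\{K,2\}$ bounds the total number of steps. *Power Sampling* is the case of uniform cuts and $M/K$ steps per block.

In general we allow any cut laws satisfying $\rho_i(t\mid x)\le A\rho_i(t\mid y)$ whenever $x_{\le t}=y_{\le t}$, for a constant $A$. This includes all fixed schedules of cuts, and entropy-weighted cuts whose weights lie between two positive constants. A cut law may have mass less than one, in which case the step sometimes does nothing.

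We use two properties of a step. First,

$$\text{the acceptance probability is at most }Ae^{\Delta},\text{ and is at least }1/A\text{ when }\Delta\ge0.\tag{1}$$

Second, the step preserves the measure $qe^w$, even if some cuts are suppressed. Indeed, the flow from $x$ to $y$ through cut $t$ is

$$\frac{q(x)q(y)}{q(x_{\le t})}\min\{e^{w(x)}\rho_i(t\mid x),\ e^{w(y)}\rho_i(t\mid y)\},$$

which is symmetric in $x$ and $y$.

## 4 The Exchange Rate on Arbitrary Models

An accepted step *survives* if every later accepted step has a strictly larger cut. The *genealogy* of a run is the list $(i_1,t_1),\dots,(i_r,t_r)$ of surviving steps and their cuts. Both coordinates are strictly increasing. Each possible genealogy is worth at most one independent sample.

**Lemma 4.1.** *For every sequence $x$ and list $\sigma$, we have $\Pr[x^{\rm out}=x,\ \text{genealogy}=\sigma]\le q(x)$. For Power Sampling this also holds conditionally on all the cuts.*

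*Proof.* Generate the initial sample and every proposal out to length $T$, hiding the tokens beyond the current block. Let each extension reveal $B$ more tokens. This does not change the law of the run.

Call the initial sample step $i_0$, and put $t_0=0$ and $t_{r+1}=T$. On the event in question, each step $i_j$ starts from $x_{\le t_j}$ and draws the tokens $x_{t_j+1},\dots,x_{t_{j+1}}$. Given the past, this has probability at most $q(x_{\le t_{j+1}})/q(x_{\le t_j})$. The product over $j$ telescopes to $q(x)$. Uniform cuts do not depend on the state, so they may be fixed in advance. □

Let $\Lambda_M=\sum_{r=0}^M\binom Mr/r!$. This is the expected number of increasing subsequences of a random permutation of length $M$, and $\Lambda_M=e^{(2+o(1))\sqrt M}$ (Lifschitz & Pittel, 1981).

**Theorem 4.1.** *On every model, Power Sampling satisfies $\mu(x)\le e^{2\sqrt{M(1+\log K)}}\,q(x)$ for all $x$. If $K=1$, it satisfies $\mu(x)\le\Lambda_Mq(x)$.*

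*Proof.* By Lemma 4.1, $\mu(x)/q(x)$ is at most the expected number of strictly increasing subsequences of the cuts, including the empty one. Let $n_i$ be the sequence length at step $i$. Any $r$ given steps have increasing cuts with probability at most $\binom Tr/\prod n_i\le\frac1{r!}\prod(T/n_i)$, where the products run over those steps.

For $K=1$, summing gives $\Lambda_M$. In general, put $z=\sum_iT/n_i\le M(1+\log K)$. The sum is at most $\sum_rz^r/(r!)^2\le e^{2\sqrt z}$. □

**Theorem 4.2.** *Let $K=1$ and $\alpha>1$, and let $q$ be $p$ at any fixed temperature. For Power Sampling, the supremum of $\mu(x^*)/q(x^*)$ over models with a unique mode $x^*$ is exactly $\Lambda_M$. For $M\ge16$ there is also a model with $\mu(x^*)\ge\frac12$ and $q(x^*)\le4\cdot2^{-\sqrt M/2}$.*

*Proof.* After an all-zero prefix of length at most $T-2$, let the next token be uniform on $\{0,\dots,V-1\}$. After $0^{T-1}$, let it be $0$. After any other prefix, let it be uniform on $V'>V$ tokens. Then $q=p$ at every temperature, and the unique mode $x^*=0^T$ has probability $V^{1-T}$.

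The *level* of a sequence is its number of leading zeros among the first $T-1$ tokens. Each additional level multiplies $p$ by at least $V'/V$. So in the limit $V'\to\infty$, a proposal is accepted exactly when it does not lower the level. We work in this limit.

Fix the cuts, and a subsequence of steps with cuts $t_1<\dots<t_r<t_{r+1}:=T-1$. Consider the event that the initial level is $t_1$, that the $j$th chosen step raises it to exactly $t_{j+1}$, and that no other step raises it. Any step raises the level with probability at most $1/V$. The event therefore has probability at least $V^{1-T}(1-1/V)^{M+1}$. Different subsequences give disjoint events, and all of them end at $x^*$. Letting $V\to\infty$ and then $T\to\infty$ proves the first claim.

For the second, take $V=2$ and $T=\lfloor\sqrt M/2\rfloor$. Below the top level, a step cuts at the current level and draws a zero with probability $1/(2T)$. The expected time to reach $x^*$ is thus at most $2T(T-1)<M/2$. Apply Markov's inequality and take $V'$ large. □

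So MCMC can have a large advantage. In this example, however, one wrong token settles the weight for good. We now show that the advantage collapses when the weight keeps fluctuating.

## 5 No Free Lunch on Diffusive Models

**Definition 5.1.** Let $R\ge1$ be an integer. A function $F$ on prefixes is *$R$-diffusive* if there are a function $D$ on prefixes with $D(\varnothing)=0$, and numbers $m_B,m_{2B},\dots,m_T$, such that:

1. Under $q$, $D$ is a martingale with increments at most $R$ in absolute value.
2. Given any prefix of length at most $T-R$, the change of $D$ over the next $R$ tokens has variance at least $1/R$.
3. $|F(x)-m_{|x|}-D(x)|\le R$ whenever $|x|\in\{B,2B,\dots,T\}$.

For $K=1$ one can take $D(x)=\mathbb E_q[F\mid x]-\mathbb E_qF$, with $F$ evaluated on the complete sequence. No independence, stationarity or limit on context length is assumed.

In this section, $C$ and $c$ are positive constants that depend only on $R$ and $A$, and may change from line to line.

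**Theorem 5.1 (No free lunch for suffix resampling).** *Let $w$ be $R$-diffusive and $0<\varepsilon\le\frac12$. The output of Power Sampling is $(\Lambda,\varepsilon)$-covered with*

$$\Lambda=\exp\!\big(K\log^C(M/\varepsilon)\big).$$

*The same holds for every suffix resampler, with $MT/\varepsilon$ in place of $M/\varepsilon$.*

By Lemma 4.1, it is enough to show that few steps survive. We write $W$ for the martingale of $w$, and fix a parameter $\ell\ge\max\{\log M,C\}$.

### 5.1 Successful proposals overshoot

Let $D$ be as in Definition 5.1, and let $Z_u$ be its change over the $u$ tokens following a given prefix. By Hoeffding's lemma, for every real $\eta$,

$$\exp(\eta Z_u-\eta^2R^2u/2)\ \text{ is a supermartingale in }u.\tag{2}$$

This gives Azuma's inequality $\Pr[\max_{j\le u}Z_j\ge d]\le e^{-d^2/(2R^2u)}$, and also $\mathbb E\,e^{Z_u^2/(4R^2u)}\le\sqrt2$. There is a matching lower bound.

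**Lemma 5.1.** *If $u\ge C$ and $0\le d\le u/C$, then $\Pr[Z_u>d]\ge e^{-C(1+d^2/u)}$. Moreover $\mathbb E(Z_u)_+\ge c\sqrt u$.*

*Proof.* For $m\ge R$ we have $\mathbb EZ_m=0$, $\mathbb EZ_m^2\ge m/(2R^2)$ and $\mathbb EZ_m^4\le Cm^2$. Hölder's inequality gives $\mathbb E(Z_m)_+=\frac12\mathbb E|Z_m|\ge c\sqrt m$. The Paley–Zygmund inequality then gives $\Pr[Z_m\ge c_0\sqrt m]\ge c_0$ for a constant $c_0>0$, after any prefix.

Split the $u$ tokens into $k=\lfloor2d^2/(c_0^2u)\rfloor+1$ windows, each of length at least $u/(2k)\ge R$. With probability at least $c_0^k$, each window contributes at least $c_0\sqrt{u/(2k)}$. The total then exceeds $d$. □

Fix a length $n$ that is a multiple of $B$. For a prefix $v$, let $H(\theta\mid v)$ be the probability that its continuation under $q$ to length $n$ has $w>\theta$.

**Lemma 5.2 (Overshoot).** *There are a constant $C_1\ge2$, a number $\gamma\ge\ell^{-C}$ and an integer $u_0\le\ell^C$ such that, for all $\theta$ and all $v$ with $u=n-|v|\ge u_0/2$,*

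$$H(\theta\mid v)\le C_1H(\theta+\gamma\sqrt u\mid v)+e^{-4\ell}.\tag{3}$$

*Proof.* Let $Z$ denote the change of $W$ after $v$. Suppose $\Pr[Z_u>\theta]\ge e^{-4\ell}$, and let $Q$ be the law conditioned on this event. We show that the conditioning has done almost all its work while many tokens still remain.

Let $h_r$ be the probability of the event given all but the last $r$ tokens, and let $d_r=(\theta-Z_{u-r})_+$. On the first $u-r$ tokens, $Q$ has density $h_r/h_u$. Define

$$I(r)=\mathbb E_Q\log(1/h_r),\qquad\Phi(r)=\mathbb E_Q\,d_r^2/r.$$

Then $I(u)\le4\ell$. We claim that for $r\ge C\ell$,

$$c\,\Phi(r)\le I(r)\le C(\Phi(r)+1).\tag{4}$$

The left inequality is Azuma's. On $\{d_r\le r/C\}$, the right inequality holds pointwise by Lemma 5.1. On the complement, $\log(1/h_r)\ge cr$ by Azuma. Since $Q[\log(1/h_r)\ge z]\le e^{4\ell-z}$ for all $z$, the complement contributes at most $(cr+1)e^{4\ell-cr}\le1$ to $I(r)$. This proves (4).

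Now let $C\ell\le r'<r$ and $\Gamma=Z_{u-r'}-Z_{u-r}$. Changing measure gives

$$\mathbb E_Q\Big[e^{\Gamma^2/(4R^2r)}\frac{h_r}{h_{r'}}\Big]\le\mathbb E\Big[e^{\Gamma^2/(4R^2r)}\frac{h_r}{h_u}\Big]\le\sqrt2.$$

By Jensen's inequality, $\mathbb E_Q\Gamma^2\le4R^2r\,(I(r)-I(r')+1)$. Combining this with $d_r\le d_{r'}+|\Gamma|$ and (4), we get a constant $C_2\ge1$ with

$$I(r)\le C_2\Big(\frac{r'}rI(r')+I(r)-I(r')+2\Big).$$

For $r'=\lfloor r/(2C_2)\rfloor$ this rearranges to

$$I(r')\le\frac{C_2-1}{C_2-1/2}\,I(r)+C.$$

Starting from $r=u$, after $O(\log\ell)$ iterations we reach some $r\ge u/\ell^C$ with $I(r)\le C$. Taking $u_0$ to be a large enough power of $\ell$ keeps $r\ge C\ell$ throughout.

By (4) and Markov's inequality, $Q[d_r\le C\sqrt r]\ge\frac12$. Hence $\Pr[d_r\le C\sqrt r]\ge h_u/2$. Applying Lemma 5.1 to the last $r$ tokens gives $\Pr[Z_u>\theta+2\sqrt r]\ge c\,h_u$.

At length $n$, the weight $w$ is within $R$ of $Z_u$ plus a constant. Since $\sqrt r\ge2R$ and $r\ge u/\ell^C$, inequality (3) follows. Its additive term handles the thresholds with $\Pr[Z_u>\theta]<e^{-4\ell}$. □

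Put $\kappa=1/(2AC_1^2)$. By decreasing $\gamma$ and then increasing $u_0$, we may assume

$$\gamma\le\ell^{-1/2},\qquad\gamma\sqrt{u_0}\ge36\ell/\kappa.\tag{5}$$

Call a step *long* if $u>u_0$ and *short* otherwise. Call it *live* if its acceptance probability $h$, given the past and the cut, is at least $e^{-3\ell}$. Probabilities about a single step are conditioned on the past and the cut.

**Lemma 5.3.** *Under (3) and (5), every live long step has $\Pr[\Delta>\gamma\sqrt u\mid\text{accepted}]\ge\kappa$.*

*Proof.* Let $v$ be the retained prefix, $\theta=w(x)$, and $s=\gamma\sqrt u\ge4\ell$. By (1) and two uses of (3),

$$h\le H(\theta-s\mid v)+Ae^{-s}\le C_1^2H(\theta+s\mid v)+Ce^{-4\ell}.$$

The last term is at most $h/2$. By (1) again, the step is accepted with $\Delta>s$ with probability at least $H(\theta+s\mid v)/A\ge\kappa h$. □

### 5.2 The bar rises faster than the chain can climb

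We will compute the final weight in two ways. Summing over time shows that many accepted steps force it to be high. Summing over the pieces of the output shows that they cannot make it that high.

Fix $\beta>0$. The *excess* of a proposal with respect to a martingale $D$ is

$$\xi=\max_{0\le j\le u}\big(Z_j-\beta j/\sqrt u\big),$$

where $Z_j$ is the change of $D$ over the first $j$ fresh tokens. It bounds what the chain can gain, beyond a fixed slope, by later cutting this proposal at the best possible place. We need a number $J\ge1$ such that every live long step satisfies

$$\Pr[\xi>z\mid\text{accepted}]\le J\exp\!\Big(-\frac{\beta z}{2R^2\sqrt u}\Big)\quad\text{for all }z\ge0.\tag{6}$$

By (2) and the maximal inequality for supermartingales, $\Pr[\xi>z]\le e^{-2\beta z/(R^2\sqrt u)}$. So (6) always holds with $J=e^{3\ell}$.

We also need a way to restart the analysis without conditioning on acceptance. A *draw* is an extension or a proposal. Let $y$ be a draw of length $n$ with at least $U$ fresh tokens. Its *$U$-shadow* starts at $y$ and performs the remaining steps of the block. It uses the same random seeds as the real chain, but ignores every cut with $u>U$.

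The shadow is defined whether or not $y$ is accepted. Given the past, the cut and $y_{\le n-U}$, it is a one-block suffix resampler of length $U$, started from $q$, with an $R$-diffusive weight. If $y$ becomes the current sequence, the real chain follows the shadow until it accepts a step with $u>U$ or the block ends.

**Proposition 5.1.** *Let $D$ be the martingale of an $R$-diffusive function. Assume (3), (5) and $u_0\le B$. Assume (6) for both $W$ and $D$, with $\beta\ge32R^2\log(2J)/(\kappa\gamma)$. Let $S$ be the sum of $\sqrt u$ over all accepted long steps. With probability at least $1-e^{-\ell}$,*

$$\max\{\gamma S,\ D(x^{\rm out})\}\le CK(\beta\sqrt B+u_0).$$

*Proof.* Recall that $K\le M\le e^\ell$, and note that $\beta\ge\sqrt\ell$ and $\ell\le B$. Each of the following statements fails with probability at most $Ce^{-2\ell}$.

(a) *Every accepted long step is live and has $\Delta\ge-4\ell$.* This follows from the definition of live, from (1), and from a union bound.

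(b) *Along each extension, $W$ and $D$ stay within $3R\sqrt{B\ell}$ of their starting values.* This is Azuma's inequality.

(c) *Along the $u_0$-shadow of each extension or long proposal, $w$ never falls more than $5\ell$ below its initial value.* Let $Y_0,Y_1,\dots$ be the shadow, and let $P_j$ be its $j$-step kernel. Write $q$ for the conditional law of $Y_0$. Since $P_j$ preserves $qe^w$,

$$\mathbb E\,e^{w(Y_0)-w(Y_j)}=\sum_{y'}e^{-w(y')}\sum_yq(y)e^{w(y)}P_j(y,y')=1.$$

Apply Markov's inequality, and a union bound over at most $2M$ draws and $M$ times.

(d) *With sums taken over accepted live long steps, and with $\xi$ the excess for either $W$ or $D$,*

$$\sum\sqrt u\,\mathbf 1[\Delta>\gamma\sqrt u]\ge\frac\kappa2\sum\sqrt u-2\ell\sqrt T,$$

$$\sum\xi\le\frac{4R^2}\beta\Big(\log(2J)\sum\sqrt u+2\ell\sqrt T\Big).$$

To see this, put $a=\sqrt{u/T}\le1$ and $\zeta=\beta\xi/(4R^2\sqrt u)$, and condition on acceptance. Lemma 5.3 gives $\mathbb E\exp(\kappa a/2-a\mathbf 1[\Delta>\gamma\sqrt u])\le1$. Inequality (6) gives $\mathbb Ee^\zeta\le2J$, so $\mathbb E\exp(a\zeta-a\log(2J))\le1$ by Jensen's inequality. The products of these factors over accepted live long steps are therefore supermartingales. Markov's inequality at level $e^{2\ell}$ gives both bounds.

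Now assume (a)–(d). By (a), the sums in (d) run over all accepted long steps.

*Summing over time.* Follow the centered weight $w(x)-m_{|x|}$, taken to be zero at the start. By (b), each extension lowers it by at most $C\sqrt{B\ell}$. By (a), each accepted long step raises it by at least $\gamma\sqrt u\,\mathbf 1[\Delta>\gamma\sqrt u]-4\ell$. By (c), the run of short steps that follows either kind of event lowers it by at most $5\ell$. There are at most $S/\sqrt{u_0}$ accepted long steps. Using (d), then (5) and $\sqrt T\le K\sqrt B$, we get

$$W(x^{\rm out})\ge\frac{\kappa\gamma}2S-2\gamma\ell\sqrt T-\frac{9\ell S}{\sqrt{u_0}}-CK\sqrt{B\ell}\ \ge\ \frac{\kappa\gamma}4S-CK\sqrt{B\ell}.\tag{7}$$

*Summing over pieces.* Steps delete only suffixes. So the tokens that a draw contributes to the output form an initial segment of its fresh tokens. There are three kinds of piece.

- Tokens from short steps lie in the last $u_0$ positions of a block. Together they add at most $RKu_0$ to $D$.
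- Extensions add at most $3RK\sqrt{B\ell}$ in total, by (b).
- A segment of $j$ tokens from a long step adds at most $\xi+\beta j/\sqrt u$.

A token that is $r$th from the end of its block can only come from a step with $u\ge r$. The slope terms therefore total at most $K\beta\sum_{r\le B}r^{-1/2}\le2K\beta\sqrt B$. By (d) and the choice of $\beta$,

$$D(x^{\rm out})\le\frac{\kappa\gamma}8S+CK(\beta\sqrt B+u_0).\tag{8}$$

The same bound holds for $W$. Comparing it with (7) bounds $\gamma S$. Substituting that bound into (8) bounds $D(x^{\rm out})$. □

With Lemma 5.2 and $J=e^{3\ell}$, the proposition applies with $\beta$, $u_0$ and $1/\gamma$ all at most $\ell^C$.

### 5.3 Counting the survivors

*Proof of Theorem 5.1.* Take $\ell=C\log(M/\varepsilon)$ for Power Sampling, and $\ell=C\log(MT/\varepsilon)$ in general. We show that with probability at least $1-\varepsilon$, at most $K\ell^C$ steps survive.

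Survivors have distinct cuts. If $B<u_0$, there are at most $T\le Ku_0$ of them, so assume $B\ge u_0$. At most $Ku_0$ survivors are short. By Proposition 5.1, at most $S/\sqrt B\le K\ell^C$ have $u>B$.

Sort the remaining survivors by the block during which they were proposed, and by scale. With $U_j=\lfloor B/2^j\rfloor$, scale $j$ means $U_{j+1}<u\le U_j$, so that $u>U_j/2$. Only scales with $U_j>u_0$ matter.

Fix a block and a scale $j$. Let $y$ be the last accepted proposal of the block with $u>U_j$, or the extension if there is none. Every step of scale $j$ made earlier in the block is erased by $y$. So the survivors in question are accepted long steps of the $U_j$-shadow of $y$.

For each fixed draw, Proposition 5.1 applies to its $U_j$-shadow with $K=1$ and $B=U_j$. Except with probability $e^{-\ell}$, that shadow accepts at most $C(\beta+u_0)/\gamma\le\ell^C$ long steps of scale $j$. We take a union bound over all draws, of which there are at most $2M$, and over the relevant scales.

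In general there are at most $1+\log_2B\le\ell$ scales. With uniform cuts, every step has $u>\varepsilon B/(2M)$ except with total probability $\varepsilon/2$, so only the scales $j\le\log_2(2M/\varepsilon)$ occur. In both cases the total failure probability is at most $\varepsilon/2+(1+2M\ell)e^{-\ell}\le\varepsilon$.

There are at most $(MT+1)^{K\ell^C}$ genealogies of length at most $K\ell^C$. Once the cuts are fixed, there are at most $(M+1)^{K\ell^C}$. Summing Lemma 4.1 over them completes the proof. □

The same estimate confirms, on diffusive models, the suspicion of Anonymous (2027) that the chain has not converged.

**Corollary 5.1.** *If $w$ is $R$-diffusive, $B\ge C$ and $M\le\exp(B^c)$, then every suffix resampler has $d_{\rm TV}(\mu,p_\alpha)\ge1-2\exp(-B^c)$.*

*Proof.* Lemma 5.1, with $d$ a small constant multiple of $T$, gives $\mathbb E_qe^W\ge e^{2c'T}$ for a constant $c'>0$. Hence $p_\alpha(W\le c'T)\le e^{2R-c'T}$. Take $\ell=B^c$ with $c$ small. By Proposition 5.1, $W(x^{\rm out})\le K\sqrt B\,\ell^C\le c'T$ with probability at least $1-e^{-\ell}$. □

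## 6 The Surprisal Rate under Fading Memory

We now find the sharp scaling of the surprisal rate when distant context has little influence. Here $p$ and $q$ are positive and defined on strings of every length.

**Definition 6.1.** Let $F$ be a function on strings with $F(\varnothing)=0$, and put $f(xa)=F(xa)-F(x)$ for a token $a$. Let $\delta_k(F)$ be the supremum of $|f(x)-f(x')|$ over nonempty strings that share their last $k$ tokens. We say $F$ has *fading memory* if $\sum_{k\ge0}\delta_k(F)<\infty$. We say $F$ is *nontrivial* if $F(z)-F(z')$ is unbounded over pairs of strings of equal length.

For example, $\log p$ has fading memory if $p$ is a softmax model that depends only on a bounded window of tokens. If $q$ is $p$ at temperature $1/\alpha$, then $\delta_k(\log q)\le2\alpha\,\delta_k(\log p)$, so $\log q$ and $w$ inherit the property.

The trivial cases need no MCMC. If $w$ is trivial, then $p_\alpha/q$ is bounded uniformly in $T$, and rejection sampling is exact with $O(1)$ expected draws. If $\log p$ is trivial, all surprisal rates agree up to $O(1/T)$.

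In this section, constants may depend on $p,q,\alpha$ and $A$, but not on $K,B,M$ or $\varepsilon$. Write $\overline{\rm SR}=\mathbb E_q\mathrm{SR}_p$.

**Theorem 6.1 (Polynomial exchange rate).** *Let $\log p$ and $\log q$ have fading memory, and let $w$ and $\log p$ be nontrivial. Suppose $B\ge C$, $0<\varepsilon\le\frac12$ and $\log(M/\varepsilon)\le B^{1/5}$. Then every suffix resampler satisfies, with probability at least $1-\varepsilon$,*

$$\mathrm{SR}_p(x^{\rm out})\ge\overline{\rm SR}-C\sqrt{\frac{\log(M/\varepsilon)}B}.\tag{9}$$

*Blockwise best-of-$N$ with $N\ge(M/\varepsilon)^C$ attains a lower rate than the resampler with probability at least $1-2\varepsilon$. So does min surprisal rate sampling with $N\ge(M/\varepsilon)^{CK}$.*

We prove this by applying Proposition 5.1 with better values of $\gamma$ and $J$.

**Lemma 6.1.** *Suppose $\log q$ and $F$ have fading memory and $F$ is nontrivial. Then $F$ is $R$-diffusive for an $R$ independent of $K$ and $B$. Condition 3 holds at every length $t$, with $m_t$ the mean of $F$ at that length.*

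*Proof.* Let $R_0$ bound both $\sum_k\delta_k(\log q)$ and $\sum_k\delta_k(F)$. Continue two prefixes under $q$, coupling each pair of next tokens maximally. After $k$ consecutive agreements, the next tokens agree with probability at least $e^{-\delta_{k+1}(\log q)}$. Each run of agreements therefore lasts to the end with probability at least $e^{-R_0}$, and the expected number of runs is at most $e^{R_0}$. A run, together with the disagreement that ends it, changes the difference in $F$ by at most $R_0$. So the expected future gains in $F$ after any two prefixes of equal length differ by at most $R_1=R_0e^{R_0}$.

Let $D(x)=\mathbb E_q[F\mid x]-m_T$. Then $|F(x)-m_{|x|}-D(x)|\le R_1$, and $D$ has increments at most $R_0+2R_1$ in absolute value.

Choose $z,z'$ of equal length with $F(z)-F(z')\ge2R_0+2R_1+1$. For every prefix $x$ with $|xz|\le T$ we get $D(xz)-D(xz')\ge1$. Every token has conditional probability at least $e^{-R_0}/|\mathcal X|$. So the variance of $D$ over any $|z|$ tokens is at least a positive constant. Take $R$ large. □

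Fix one $R$ that works for $w$ and $\log p$, and that bounds $\sum_k\delta_k(\log q)$ and $\sum_k\delta_k(w)$. Replacing a prefix changes the probability of any continuation by a factor of at most $e^R$. It changes the continuation's contribution to $w$ by at most $R$. So for $|x|=|x'|$,

$$H(\theta\mid x)\le e^RH\big(\theta+W(x')-W(x)-3R\ \big|\ x'\big).\tag{10}$$

**Lemma 6.2.** *Under the hypotheses of Theorem 6.1, (3) and (5) hold with $\gamma=c/\sqrt\ell$ and $u_0\le C\ell^3$.*

*Proof.* Let $u\ge C\ell$. Mark $k=\lceil4\ell\rceil$ consecutive windows of $m=\lfloor u/k\rfloor$ tokens after $v$. Call a window *high* if $W$ rises across it by more than $8R\sqrt m$. By Chebyshev's inequality, this has probability at most $1/64$ given the past. So at least half the windows are high with probability at most $2^k8^{-k}\le e^{-4\ell}$. Therefore

$$H(\theta\mid v)\le e^{-4\ell}+\frac2k\sum_{j=1}^k\Pr[w>\theta,\ \text{window }j\text{ is not high}].$$

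Condition on the prefix $x$ before window $j$. Let $z$ be a filling of the window that is not high, and let $z'$ be one that raises $W$ by more than $(8R+2)\sqrt m$. Since $\sqrt m\ge3R$, inequality (10) gives

$$H(\theta\mid xz)\le e^RH(\theta+\sqrt m\mid xz').$$

By Lemma 5.1, the fillings $z'$ have total probability at least $c$. Hence $H(\theta\mid xz)\le CH(\theta+\sqrt m\mid x)$.

Averaging over $x$ and $z$ bounds each summand by $CH(\theta+\sqrt m\mid v)$. Since $\sqrt m\ge c\sqrt{u/\ell}$, this is (3). Condition (5) holds for $u_0=\lceil C\ell^3\rceil$. □

The next lemma says that an accepted proposal does not concentrate its luck at its beginning, which is the part the chain can keep.

**Lemma 6.3.** *Under the same hypotheses, (6) holds with a constant $J$ for every $\beta\ge C\sqrt\ell$, both for $W$ and for the martingale of $\log p$.*

*Proof.* Consider a live long step with retained prefix $v$. Put $s=\gamma\sqrt u$, $\theta=w(x)-s$ and $b=\beta/\sqrt u$. By (3) and (1),

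$$H(\theta\mid v)\le C_1Ah+e^{-4\ell}\le Ch.$$

Let $\tau$ be the first $j$ with $Z_j-bj>z$, so that $\xi>z$ means $\tau\le u$. Optional stopping in (2), with $\eta=b/R^2$, gives

$$\mathbb E\big[\mathbf 1[\tau\le u]\,e^{b^2\tau/(2R^2)}\big]\le e^{-bz/R^2}.\tag{11}$$

We cover the event that $\tau\le u$ and the step is accepted by three cases.

*Case 1: $u/2<\tau\le u$.* By (11), this has probability at most $e^{-\beta^2/(4R^2)}e^{-bz/R^2}\le he^{-bz/R^2}$.

*Case 2: $\tau\le u$, $w(y)\le\theta$, and the step is accepted.* By (1) and (11), this has probability at most $Ae^{-s}e^{-bz/R^2}\le he^{-bz/R^2}$.

*Case 3: $\tau\le u/2$ and $w(y)>\theta$.* Let $x'$ extend $v$ by $j\le u/2$ tokens. By the inequalities of Chebyshev and Markov, some extension $x''$ of the same length satisfies

$$|W(x'')-W(v)|\le2R\sqrt j,\qquad H(\theta\mid x'')\le2H(\theta\mid v).$$

Use (10) to pass from $x'$ to $x''$. This lowers the threshold by at most $|W(x')-W(x'')|+3R$. Then iterate (3) at $x''$ to raise it back to $\theta$. Each iteration gains at least $s/2$ and costs a factor $C_1$. With $\lambda=2\log(C_1)/s$, we obtain

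$$H(\theta\mid x')\le Ce^{\lambda|W(x')-W(x'')|}\big(H(\theta\mid x'')+e^{-4\ell}\big)\le Ch\,e^{\lambda|W(x')-W(v)|+R^2\lambda^2j}.$$

The last step uses $2R\lambda\sqrt j\le1+R^2\lambda^2j$.

Apply this at $j=\tau$, writing $Z^W$ for the change of $W$ after $v$. By Cauchy–Schwarz, Case 3 has probability at most

$$Ch\,\Big(\mathbb E\big[\mathbf 1[\tau\le u]\,e^{2\lambda|Z^W_\tau|-2R^2\lambda^2\tau}\big]\Big)^{1/2}\Big(\mathbb E\big[\mathbf 1[\tau\le u]\,e^{4R^2\lambda^2\tau}\big]\Big)^{1/2}.$$

The first expectation is at most 2, by (2) with $\eta=\pm2\lambda$. Since $\beta\ge C\sqrt\ell$ and $\gamma=c/\sqrt\ell$, we have $b^2\ge8R^4\lambda^2$. So (11) bounds the second expectation, and Case 3 has probability at most $Ch\,e^{-bz/(2R^2)}$.

Add the three cases and divide by $h$. □

*Proof of Theorem 6.1.* Take $\ell=C+\log(M/\varepsilon)$, and let $D$ be the martingale of $\log p$. The assumption on $M$ gives $u_0\le C\ell^3\le C\sqrt{B\ell}\le B$. By Lemmas 6.1–6.3, Proposition 5.1 applies with $\beta=C\sqrt\ell$. So with probability at least $1-\varepsilon$,

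$$D(x^{\rm out})\le C_3K\sqrt{B\ell}$$

for a constant $C_3$. Since $T(\overline{\rm SR}-\mathrm{SR}_p)$ is within $R$ of $D$, this proves (9).

Put $d=C_3\sqrt{B\ell}+4R$, which is at most $B/C$. By Lemma 5.1, a candidate block raises $D$ by more than $d$ with probability at least $e^{-C\ell}$. With $N\ge(M/\varepsilon)^C$, every block has such a candidate, except with total probability $\varepsilon$. The selected candidate raises $D$ by at most $2R$ less than the best one does. The final value of $D$ then exceeds $C_3K\sqrt{B\ell}+2R$, so the surprisal rate is lower than that of $x^{\rm out}$.

Likewise, a complete sample has $D>Kd$ with probability at least $e^{-CK\ell}$, by Lemma 5.1. This gives the last claim. □

Anonymous (2027) found a useful signal in the surprisal of prefixes, and asked how it might be exploited. For the purpose of lowering surprisal, even a crude use of prefixes outperforms the chain.

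**Proposition 6.1.** *For $p$ and $q$ as in Theorem 6.1, let $B'\ge C$ divide $T$. Blockwise best-of-2 with block length $B'$ uses $2T$ tokens and has expected surprisal rate at most $\overline{\rm SR}-c/\sqrt{B'}$.*

*Proof.* Let $Z,Z'$ be the changes of $D$ over the two candidates for a block. By Jensen's inequality and Lemma 5.1, $\mathbb E\max\{Z,Z'\}\ge\mathbb EZ_+\ge c\sqrt{B'}$. Selecting by $\log p$ loses at most $2R$ per block. Sum over the $T/B'$ blocks and apply condition 3 of Definition 5.1. □

Compare this with (9). Running $M$ steps of MCMC is worth no more than running best-of-2 on blocks that are shorter by a factor of order $\log M$. With constant $B'$, best-of-2 lowers the rate by a constant. A chain on complete sequences lowers it by only $O(T^{-2/5})$, even after $\exp(\frac12T^{1/5})$ steps.

## 7 Discussion

Suffix resampling can be worth $e^{(2+o(1))\sqrt M}$ independent samples, but such gains require a weight that is far from diffusive. On every diffusive model, overshoot leaves the output with only polylogarithmically many pieces per block, and the chain does not approach its target. Under fading memory, its surprisal rate is bounded by the scaling law of blockwise best-of-$N$. On these models, any superpolynomial advantage of Power Sampling in surprisal rate comes from its block schedule, which consults the likelihood of prefixes.

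The results have limits. Sections 5 and 6 give scaling laws with large constants, so they do not predict the small values of $N$ seen in experiments. We assume a fixed length and have not measured $R$ on trained models. Coverage guarantees that the pool contains a correct answer, and whether low surprisal selects it remains an empirical question. Cut laws that depend arbitrarily strongly on the current sequence are not covered, nor are particle methods. The best exponents in Theorems 5.1 and 6.1 remain open.
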